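\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\let\leq=\leqslant
\let\geq=\geqslant
\newcommand{\bydef}{\stackrel{\rm def}{=}}

\title{Nearly Tight Worst-Case Bounds on Handovers for Distributed
User-Network Association in Networks of Bounded Degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Coucheney, Touati and Gaujal proposed to associate mobiles with wireless
cells by learning a pure Nash equilibrium of a potential game. Each
station knows only the throughputs of its own cell and observes only its
own load. In their simulations, a mobile makes fewer than 25 handovers on
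average, even in large networks.

In this paper, we determine how many handovers this architecture requires
in the worst case, whatever the algorithm. We consider $N$ mobiles, a
network of bounded degree, and arbitrary throughput tables with values in
$[0,1]$. We show that every randomized algorithm that reaches a pure
$\eta$-equilibrium in polynomially many time slots needs, on some network,
$\min\{N,\eta^{-1/2}\}$ handovers per mobile, up to a factor
polylogarithmic in $N/\eta$. This holds with two choices per mobile, a
large but constant number of mobiles per cell, and throughputs that never
increase with the load. In particular, with throughputs written on
$O(\log N)$ bits, an exact equilibrium costs $N^{2-o(1)}$ handovers in
total, essentially as many as a global optimum.

We also give an algorithm that meets the bound up to polylogarithmic
factors, and so improves on the $1/\eta$ handovers per mobile given by the
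potential argument. It uses knowledge of the topology, unrestricted local
computation, and messages from a station to all the mobiles in its range.
The lower bound allows all three.

\medskip\noindent
\textbf{Key-words:} Distributed Algorithms, Vertical Handover, Allocation
Games, Potential Games, Local Search, Communication Complexity.
\end{abstract}

\section{Introduction}

A mobile covered by several wireless cells has to choose one of them, and
its choice affects the throughput of the other users. Coucheney, Touati
and Gaujal~\cite{CTG} model this situation as an \emph{allocation game}.
Each station tells its mobiles their \emph{repercussion utility}, which is
their marginal contribution to the throughput of the cell. The total
throughput is then a potential, and the mobiles look for one of its local
maxima by trial and error. Every change of cell is a costly handover. The
scalability of the method is therefore measured in~\cite{CTG} by the mean
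number of handovers per mobile. On random WiFi and WiMAX networks, it
stays below 20 with two choices per mobile, and below 25 with three.

The theory of~\cite{CTG} is developed for arbitrary throughput functions.
We ask whether, in this generality, a small number of handovers can be
guaranteed by some step size, some other utility, or a completely different
algorithm. Our starting point is that a station only sees which mobiles
connect to it. Handovers are thus the only way for information to go from
one station to another.

We work with $N$ mobiles, throughputs in $[0,1]$, and networks of bounded
degree: each mobile has boundedly many choices, and each cell covers
boundedly many mobiles. An $\eta$-equilibrium is an allocation in which no
mobile can gain more than $\eta$ by moving. Our contributions are the
following.\\
- First, let $\mu=\min\{N,\eta^{-1/2}\}$ be large enough. We construct
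networks of constant degree on which every algorithm that reaches an
$\eta$-equilibrium within $T$ slots, with probability $2/3$, makes
\[
\Omega\left(\frac{\mu}{\log^7\mu\;\log(\mu T)}\right)
\]
handovers per mobile in expectation, for the worst throughputs
(Theorem~\ref{thm:lower}).\\
- Second, we give a deterministic algorithm with
$O(\min\{N,\sqrt{(\log N)/\eta}\})$ handovers per mobile and $T$ polynomial
in $N/\eta$ (Theorem~\ref{thm:upper}). It assumes that the topology is
known, that computation is free, and that a station can address all the
mobiles it covers. The lower bound holds under the same assumptions, so
the exponent $1/2$ is exact in this model.\\
- Last, consider throughputs that are multiples of $1/Q$ with $Q\leq N^2$,
and $T$ polynomial in $N$. In the worst case, an exact Nash equilibrium
needs $\Omega(N/\log^8N)$ handovers per mobile, while $O(N)$ are enough to
collect all the tables and compute a global optimum
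(Remark~\ref{rem:exact}).

The throughputs in our construction are artificial. The lower bound limits
what can be proved for allocation games, and does not contradict the
simulations of~\cite{CTG}.

A first family of related works bounds the speed of learning in games
through communication complexity, following Hart and Mansour~\cite{HM}.
The closest to ours is that of Babichenko, Dobzinski and Nisan~\cite{BDN}.
They show that $\Omega(2^{N/2})$ bits are needed to find a local maximum of
the sum of two private functions on $\{0,1\}^N$. In our terms, this is a
network with two cells that cover all the mobiles. The tables have
exponential size, and the bound is the square root of that size. With
bounded degree, the whole game is described by $O(N)$ numbers. We need to
show that an amount of information nearly as large as this description has
to cross each of nearly $N$ cuts.

A second family concerns distributed graph algorithms. Balliu et
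al.~\cite{Balliu} solve local potential problems with bounded degree and
bounded weights in polylogarithmically many rounds, with messages of
unlimited size. They also prove a lower bound of
$\Omega(\min\{\Delta,\sqrt n\})$ rounds for locally optimal cuts in
$n$-vertex graphs of degree $\Delta$. Lower bounds on rounds do not give
our result, since a signal can traverse a long chain with $O(1)$ handovers
per mobile. Dufoulon et al.~\cite{DPPPR} prove lower bounds on the number
of messages for \emph{global} optimization problems. We borrow from them
the idea of averaging over many disjoint cuts, and we account for the
information carried by silence as in~\cite{PPS}. To our knowledge, no
nearly quadratic bound on the total communication was known for a
\emph{local} optimum in bounded degree, and the dependence on $\eta$ had
not been determined.

Finally, the reductions of Krentel~\cite{Krentel} and of Sch\"affer and
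Yannakakis~\cite{SY} turn a circuit into a local search problem, using
copies of the circuit that are reset and recomputed in turn. We follow this
scheme. Their weights can be exponential in the size of the circuit, which
would only give a bound polylogarithmic in $1/\eta$. The main step of our
proof is a reduction of linear size and bounded degree whose weights are
essentially the size of the circuit times the range of its values.

\section{Framework and Model}

This section recalls the game of~\cite{CTG} and defines the algorithms to
which our bounds apply. Logarithms are in base 2. We write $[E]$ for the
indicator of a condition $E$.

\subsection{Networks and repercussion utilities}

A \emph{topology} gives, for each of the $N$ mobiles $n$, the nonempty set
$\mathcal I_n$ of cells it can connect to. The \emph{range} of cell $i$ is
$\{n:i\in\mathcal I_n\}$, and is assumed nonempty. The topology has
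\emph{degree at most $\Delta$} if all the sets $\mathcal I_n$ and all the
ranges have at most $\Delta$ elements.

An \emph{allocation} $s$ chooses $s_n\in\mathcal I_n$ for every $n$. The
\emph{load} of cell $i$ is the set $\ell^i(s)=\{n:s_n=i\}$. The
\emph{table} of cell $i$ gives the throughput $u^i_n(\ell)\in[0,1]$ of
every $n\in\ell$, for every subset $\ell$ of its range. It is
\emph{monotone} if $u^i_n(\ell')\leq u^i_n(\ell)$ whenever
$n\in\ell\subseteq\ell'$. Let
\[
w_i(\ell)\bydef\sum_{n\in\ell}u^i_n(\ell),\qquad
F(s)\bydef\sum_i w_i(\ell^i(s)).
\]
The repercussion utility of $n\in\ell$ in cell $i$ is
$w_i(\ell)-w_i(\ell\setminus\{n\})$. When one mobile moves, its
repercussion utility and $F$ change by the same amount.

\begin{definition}
An allocation is an \emph{$\eta$-equilibrium} if no move of a single mobile
increases $F$ by more than $\eta$. For $\eta=0$, this is a pure Nash
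equilibrium of the game with repercussion utilities.
\end{definition}

Since $0\leq F\leq N$, successive improvements of more than $\eta$ lead to
an $\eta$-equilibrium after at most $1/\eta$ moves per mobile.

\subsection{Association protocols}

All mobiles and stations know the topology, $\eta$, and a common random
string. Initially, the table of a cell is known only to its station.

\begin{definition}\label{def:protocol}
A \emph{protocol} runs in slots $1,\dots,T$. In each slot, every mobile
connects to one of its cells, chosen according to the messages it has
received so far. Every station then observes its load and sends messages
to the mobiles in its range. These may depend on its table and on all the
loads it has observed.

The protocol \emph{reaches an $\eta$-equilibrium} if, for all tables, the
allocation in slot $T$ is an $\eta$-equilibrium with probability at least
$2/3$. A \emph{handover} is a change of cell by a mobile between two
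consecutive slots. The \emph{cost} of the protocol is the supremum, over
the tables, of the expected number of handovers divided by $N$.
\end{definition}

There is no limit on memory, on computation, or on the length of the
messages. The learning algorithm of~\cite{CTG} is a protocol, for any of
its step size rules and stopping thresholds. Its only messages are the
repercussion utilities of the connected mobiles. Short messages from
mobiles to stations, such as notifications of convergence, are covered by
Remark~\ref{rem:messages}.

\section{A List Hidden in a Small Memory}
\label{sec:list}

In this section, we construct a search problem that is solved by following
at most $K$ pointers, has size $K\log^{O(1)}K$, and has no shortcut. We
first count queries (Section~\ref{sec:query}) and then communication
(Section~\ref{sec:comm}).

\subsection{Finding the end of the list}
\label{sec:query}

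As in Aldous' lower bound for local search~\cite{Aldous}, we hide a path in
a much larger set of addresses. To keep the description short, the content
of an address is the exclusive or of a few entries of a small memory. A
similar compression is used in proof complexity~\cite{Razborov}.

Let $k$ be a large integer, and put $K=2^k$, $m=k(k+2)$ and $b=3m+k$. A
\emph{memory} $z$ has $k$ rows of $4K$ entries, each holding a word of $b$
bits. An \emph{address} $x$ selects one entry in each row, and is written
on $m$ bits. Let $z(x)$ be the bitwise exclusive or of the $k$ selected
words. We read it as a triple: a check field of $2m$ bits, a number
$\nu(x)\in\{1,\dots,K\}$, and an address $p(x)$ called the \emph{pointer}.

Fix an address $o$. The \emph{height} of $o$ is $h(o)=1$. For $x\neq o$, it
is $h(x)=\nu(x)$ if the check field of $z(x)$ is zero, and $h(x)=0$
otherwise.

\begin{definition}
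An address $x$ is an \emph{end} if $h(x)\geq1$ and $h(p(x))\neq h(x)+1$.
\end{definition}

Every memory has an end, for instance any address of maximal height.

\begin{proposition}\label{prop:query}
For $k$ large enough, every randomized algorithm that queries at most $K-2$
entries outputs an end with probability less than $1/4$ on some memory.
\end{proposition}

\begin{proof}
By averaging, it is enough to give a random memory on which every
deterministic algorithm making $K-2$ queries succeeds with probability less
than $1/4$.

Let $y^1=o$. For $t=2,\dots,K$, draw an address $y^t$ by choosing,
independently in each row, a uniform entry among those not used by
$y^1,\dots,y^{t-1}$. There are at least $3K$ such entries in each row. Call
\emph{block $t$} the set of the $k$ entries of $y^t$. The blocks are
disjoint. Put $y^{K+1}=o$, and draw $z$ uniformly subject to
\begin{equation}\label{eq:list}
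z(y^t)=(0,t,y^{t+1}),\qquad 1\leq t\leq K.
\end{equation}
An address outside the list contains no whole block, so that, given the
list, its $k$ words are independent and uniform. Its check field is zero
with probability $2^{-2m}$. Hence, with probability at least $1-2^{-m}$,
all these addresses have height $0$, and $y^K$ is the only end.

Once the list is drawn, the memory can be generated during the run of the
algorithm. Just before query number $t$, we \emph{close} block $t$: its
empty entries receive uniform words subject to~(\ref{eq:list}). A queried
entry that is empty receives a fresh uniform word, unless it is the last
empty entry of a block. In that case, which we call a \emph{collision}, its
word is forced by~(\ref{eq:list}).

Consider the modified run in which a fresh uniform word is also used at a
collision, and in which closing a full block does nothing. The two runs can
be coupled so as to agree until the first collision. In the modified run,
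the first $t$ answers are determined by $y^1,\dots,y^{t+1}$ and by random
words independent of the list. The locations of the first $t-1$ queries
depend on the first $t-2$ answers. They are therefore independent of $y^t$,
given $y^1,\dots,y^{t-1}$.

A collision in block $t$ requires all its entries to be among these
locations, which has probability at most $(K/3K)^k=3^{-k}$. In the same
way, the output is independent of $y^K$ given $y^1,\dots,y^{K-1}$, and
equals $y^K$ with probability at most $(3K)^{-k}$. The probability of
success in the true run is thus at most
$2^{-m}+K3^{-k}+(3K)^{-k}$, which tends to $0$.
\end{proof}

\subsection{Sharing the memory between two parties}
\label{sec:comm}

We use the lifting theorem of Chattopadhyay, Filmus, Koroth, Meir and
Pitassi~\cite[Theorem~1.2]{CFKMP}. For the inner product on $g$ bits, whose
discrepancy is at most $2^{-g/2}$, it reads as follows.

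\begin{quote}\itshape
There is a constant $c_*$ with the following property. Take a search
problem on $d$ input bits, $g\geq c_*\log d$, and $\varepsilon>0$. Let each
input bit be the inner product modulo $2$ of a $g$-bit string held by Alice
and a $g$-bit string held by Bob. Then a public-coin communication protocol
that solves the problem with error $\varepsilon$ exchanges
$\Omega((R-O(1))g)$ bits in the worst case, where $R$ is the randomized
query complexity of the problem with error $\varepsilon+2^{-g/16}$.
\end{quote}

We apply it to the $d=4Kkb$ bits of the memory, with $g=\Theta(k)$. The
strings held by a party are called its \emph{shares}.

\begin{proposition}\label{prop:comm}
Suppose that, for all shares, Alice and Bob find an end with probability at
least $2/3$, using public coins and at most $E$ bits in expectation. Then
$E=\Omega(Kk)$.
\end{proposition}

\begin{proof}
Stop them when the communication would exceed $15E$ bits. By Markov's
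inequality, the error is at most $1/3+1/15=2/5$. For large $k$ we have
$2/5+2^{-g/16}<3/4$, so that $R>K-2$ by Proposition~\ref{prop:query}. The
lifting theorem gives the result.
\end{proof}

\section{Allocation Games Built from Circuits}

This section turns the shared memory into an allocation game in which every
equilibrium reveals an end. We describe a circuit in
Section~\ref{sec:circuit}, derive a sum of local terms from it in
Section~\ref{sec:weights}, and realize this sum with cells and mobiles in
Section~\ref{sec:cells}.

\subsection{A long circuit}
\label{sec:circuit}

For $c\in\{0,1\}$, let $h_c(x)=h(x)$ if $h(x)\equiv c\pmod 2$, and
$h_c(x)=0$ otherwise. Let $p_c(x)=p(x)$ if $h_c(x)>0$, and $p_c(x)=o$
otherwise. The circuit $\mathcal C_c$ takes $x$ as input. Its output gates
$P_1,\dots,P_m$ give the bits of $p_c(x)$, and its output gates
$\Theta_1,\dots,\Theta_K$ give the bits $[h_c(x)\geq i]$, $1\leq i\leq K$.

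Gates have at most two arguments. The inputs and the gates are called
\emph{positions}. They are numbered $1,\dots,S$, each gate coming after its
arguments. Every position has a \emph{level}. In order, the circuit
consists of:
\begin{enumerate}
\item The $m$ inputs, at level $0$.
\item $K$ layers of $m$ gates, at levels $1,\dots,K$. Each layer copies $x$
from the preceding one.
\item Alice's part, at level $K+1$. Constant gates hold her shares.
Multiplexers read $x$ from level $K$ and select her shares of the $k$
entries of $x$, which make $kbg=O(k^4)$ bits.
\item $K$ layers of $kbg$ gates, at levels $K,\dots,1$, which copy these
bits back.
\item Bob's part, at level $0$. Constant gates hold his shares and $c$.
This part selects his shares of the entries of $x$, computes $z(x)$ by
inner products and exclusive ors, and then computes the outputs. Its last
gates are $P_1,\dots,P_m,\Theta_1,\dots,\Theta_K$, in this order, each
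being a copy of an earlier gate.
\end{enumerate}

By inserting copy gates in parts 3 and 5, we make every position an
argument of at most two gates. We also make the arguments of every
two-argument gate be two copy gates placed just before it. These changes
multiply the size by a constant. Selecting one word among $4K$ takes $O(K)$
gates per bit, and the $K$ comparisons take $O(Kk)$ gates. Hence
\[
S=O(Kk^4).
\]
The wiring depends neither on $c$ nor on the shares. A two-argument gate
and its two arguments form a \emph{site}. Every other position is a site by
itself. The positions of a site have the same level.

\subsection{A function with small weights}
\label{sec:weights}

We now define a function $\Psi$ to be minimized. It rewards the larger of
the two heights computed by $\mathcal C_0$ and $\mathcal C_1$. The parity
of this height tells which circuit is ahead. The other one is erased, takes
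the pointer of the first as its input, and is evaluated again.

The weights stay small for the following reason. A gate with a wrong value
is made blank rather than corrected. This suspends the constraints of all
the gates that use it, and creates a defect only at the next position. The
weights then add up along the circuit instead of multiplying.

\paragraph{Variables.}
For each circuit $c$ and position $j$, there is a \emph{value} $v^c_j$ and
a \emph{flag} $f^c_j\in\{0,1\}$. The value of an input ($j\leq m$) is in
$\{0,1\}$. The value of a gate ($j>m$) is in $\{0,1,\bot\}$, and the gate
is \emph{blank} if it is $\bot$. Write $x^c=(v^c_1,\dots,v^c_m)$. The
variables of position $j$, for both circuits, belong to the site of $j$.

There are also \emph{parity bits} $\pi_1,\dots,\pi_{K+m}$. For $i\leq K$,
the bit $\pi_i$ belongs to the site of $\Theta_i$. For $i\leq m$, the bit
$\pi_{K+i}$ belongs to the site of input $i$. We set $\pi_0=0$.

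A non-blank gate $j$ of circuit $c$ is an \emph{orphan} if
$v^c_{j-1}=\bot$. It is \emph{wrong} if none of its arguments is blank and
$v^c_j$ differs from the value that the gate computes from them. Define
\begin{align*}
t_i&\bydef[v^0_{\Theta_i}=1\text{ or }v^1_{\Theta_i}=1]
 &&(1\leq i\leq K),\\
e^c_i&\bydef[\pi_{K+i}\neq c\text{ and }v^c_i\neq v^{1-c}_{P_i}]
 &&(1\leq i\leq m),
\end{align*}
and $t_i=0$ for $i>K$. We call $e^c_i=1$ a \emph{mismatch} of circuit $c$.
Note that $\bot$ differs from both bits.

\paragraph{Weights.}
Let $\varphi_j=4(S-j)$ for $0\leq j\leq S$. Starting from
$\lambda_{K+m+1}=0$ and $\omega_{S+1}=0$, let
\[
\lambda_i=\lambda_{i+1}+1+(1+\varphi_0)[i>K],\qquad
G=\lambda_1+2,\qquad
\omega_j=\omega_{j+1}+2+2G\,[j\text{ is an output}].
\]
Since $m\leq K\leq S$, we have $G=O(mS)$. There are $K+m$ outputs, so all
the weights are
\begin{equation}\label{eq:W}
O(KmS)=O(K^2k^6).
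\end{equation}
The function $\Psi$ is the sum of the five following expressions:
\begin{align}
&\sum_c\sum_{j>m}\omega_j\bigl([j\text{ is an orphan in }c]
 +[j\text{ is wrong in }c]\bigr),\label{eq:fault}\\
&G\sum_{i\leq K}(1-t_i)
 +\sum_{i\leq K+m}\lambda_i[\pi_i\neq\pi_{i-1}\oplus t_i],
 \label{eq:height}\\
&\sum_c\sum_{i\leq m}e^c_i\bigl(1+\varphi_0(1-f^c_i)\bigr),
 \label{eq:mismatch}\\
&\sum_c\Bigl(\sum_{j\leq S}f^c_j
 +\sum_{1\leq j<S}\varphi_jf^c_j(1-f^c_{j+1})\Bigr),\label{eq:flag}\\
&\sum_c\sum_{j>m}\bigl([v^c_j=\bot]+2f^c_j[v^c_j\neq\bot]\bigr).
 \label{eq:blank}
\end{align}

\begin{proposition}\label{prop:psi}
If no change of a single variable decreases $\Psi$, then $x^a$ is an end,
where $a=\pi_{K+1}$.
\end{proposition}

\begin{proof}
\emph{Step 1: no gate is wrong or an orphan.}
Otherwise, make such a gate $j$ blank. This removes at least $\omega_j$
from~(\ref{eq:fault}). No gate becomes wrong, and only $j+1$ can become an
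orphan, which costs $\omega_{j+1}$. Expression~(\ref{eq:blank}) increases
by at most $1$. If $j=P_i$, then~(\ref{eq:mismatch}) increases by at most
$1+\varphi_0\leq2G$. If $j=\Theta_i$, then~(\ref{eq:height}) increases by
at most $G+\lambda_i\leq2G$. Nothing else changes, so $\Psi$ decreases by
the definition of $\omega_j$.

It follows that the non-blank gates of circuit $c$ form an initial segment
of its gates, and carry the values computed by $\mathcal C_c$ on $x^c$. We
say that a circuit is \emph{complete} if it has no blank gate.

\emph{Step 2: the parity bits are correct.}
If $\pi_i\neq\pi_{i-1}\oplus t_i$, flip $\pi_i$. This saves $\lambda_i$ and
costs at most $\lambda_{i+1}$ in~(\ref{eq:height}). If $i>K$, it also
creates at most one mismatch, which costs at most $1+\varphi_0$. So $\Psi$
decreases. Consequently,
\[
\pi_{K+1}=\dots=\pi_{K+m}=a\equiv H\pmod2,
\qquad\text{where }H\bydef\sum_{i\leq K}t_i.
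\]
In particular, circuit $a$ has no mismatch, whatever the values of the
gates.

\emph{Step 3: a circuit without mismatch is complete.}
In such a circuit, setting the first nonzero flag to $0$ would save at
least $1$ and increase no term. Hence all its flags are $0$.

Now consider, in either circuit $c$, the move that gives its correct value
to the first blank gate $j$. We call it \emph{filling}. It creates no wrong
gate and no orphan, because all later gates are blank. It creates no
mismatch. It changes~(\ref{eq:blank}) by $2f^c_j-1$. Either it
leaves~(\ref{eq:height}) unchanged, or it raises some $t_i$ and
decreases~(\ref{eq:height}) by at least $G-\lambda_i\geq2$. Thus filling
decreases $\Psi$ if $f^c_j=0$, and also if it raises some $t_i$. The first
case proves the claim. In particular, circuit $a$ is complete.

\emph{Step 4: circuit $c=1-a$ has no mismatch.}
Suppose that $e^c_i=1$. Then $f^c_i=1$, since raising this flag would save
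$\varphi_0$ and cost at most $1+\varphi_i<\varphi_0$. If $f^c_j=1$ and
$f^c_{j+1}=0$, raising $f^c_{j+1}$ would save $\varphi_j$ and cost at most
$1+\varphi_{j+1}+2<\varphi_j$. Hence all the gates of circuit $c$ have flag
$1$.

Assume that circuit $c$ has a non-blank gate, and let $j$ be the last one.
Making it blank saves $1$ in~(\ref{eq:blank}). It
leaves~(\ref{eq:fault}) and~(\ref{eq:flag}) unchanged, and
also~(\ref{eq:mismatch}) by Step~2. Since $\Psi$ does not decrease, some
$t_l$ must change. This means that $j=\Theta_l$ and
\[
h_a(x^a)<l\leq h_c(x^c).
\]
In circuit $c$, the gates $\Theta_1,\dots,\Theta_l$ have value $1$ and the
next ones are blank. So $H=l$, and $l\equiv a\pmod2$. But $h_c(x^c)$ is
nonzero, hence congruent to $c$. Therefore $h_c(x^c)\geq l+1$. Filling
$\Theta_{l+1}$ then raises $t_{l+1}$ and decreases $\Psi$ by Step~3, which
is impossible.

So all the gates of circuit $c$ are blank. As circuit $a$ is complete,
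flipping $v^c_i$ removes the mismatch and changes no other term. This is
again impossible.

\emph{Step 5: conclusion.}
By Steps 3 and 4, both circuits are complete and $x^c=p_a(x^a)$. Hence
$H=\max\{h_0(x^0),h_1(x^1)\}$. If $H=0$, then $a=0$ and $x^1=o$, which
contradicts $h_1(o)=1$. So $H\geq1$ and, by parity, $H=h_a(x^a)$. It
follows that $h(x^a)=H$ and $x^c=p(x^a)$. If $h(p(x^a))$ were $H+1$, we
would have $h_c(x^c)=H+1>H$. Thus $x^a$ is an end.
\end{proof}

The \emph{state} $\xi_i$ of a site $i$ is the list of its variables. It
takes a bounded number of values. Each term
of~(\ref{eq:fault})--(\ref{eq:blank}) involves at most two sites, and each
site is involved in a bounded number of terms. Call two sites
\emph{adjacent} if some term involves both. Grouping the terms according to
the set of sites they involve, we get
\begin{equation}\label{eq:pairwise}
\Psi(\xi)=\sum_i\psi_i(\xi_i)
 +\sum_{\{i,j\}\text{ adjacent}}\psi_{ij}(\xi_i,\xi_j).
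\end{equation}
The levels of adjacent sites differ by at most $1$. The shares only occur
in the terms saying that a constant gate is wrong. Thus Alice's shares only
affect functions $\psi_i$ at level $K+1$, and Bob's shares only affect
functions $\psi_i$ at level $0$.

\subsection{From sites to cells}
\label{sec:cells}

A change of state affects all the neighbors of a site, whereas a handover
affects only two cells. The next proposition bridges this gap at the price
of constant factors.

\begin{proposition}\label{prop:cells}
Consider a graph of sites with degree at most $D\geq1$ and at most $\sigma$
states per site, and an integer $W\geq1$. There are a topology and an
integer $Q=O(W)$ with the properties below. The constants depend only on
$D$ and $\sigma$.
\begin{enumerate}
\item There are two cells $i$ and $i'$ for each site $i$. Every mobile has
two choices: either $i$ and $i'$, or $i$ and $j$ for two adjacent sites.
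The degree is at most a constant $\Delta_0$. The choices of the mobiles
between $i$ and $i'$ define a state $\xi_i$.
\item For every function of the form~(\ref{eq:pairwise}) whose terms take
values in $\{0,\dots,W\}$, there are monotone tables, with entries that are
multiples of $1/Q$, such that at every Nash equilibrium no change of one
state decreases $\Psi(\xi)$.
\item The table of $i$ depends on $\Psi$ only through $\psi_i$ and the
functions $\psi_{ij}$. The table of $i'$ does not depend on $\Psi$.
\end{enumerate}
\end{proposition}

\begin{proof}
We first use \emph{registers}, each seen by two cells, and then encode the
registers with mobiles.

\emph{Step 1: registers and costs.}
The state $\xi_i$ is a register seen by $i$ and $i'$. Two adjacent sites
$i,j$ share three registers: the state $a_{ij}$ that $i$ announces to $j$,
the state $a_{ji}$ that $j$ announces to $i$, and a lock
$L_{ij}=L_{ji}\in\{i,j\}$. Sums over $j$ below are over the neighbors of
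$i$, and $\psi_{ji}$ denotes $\psi_{ij}$ with its arguments exchanged. Site
$i$ is \emph{unsatisfied} if $\xi_i$ does not minimize
\[
y\longmapsto\psi_i(y)+\sum_j\psi_{ij}(y,a_{ji}).
\]
Fix a proper coloring $\chi$ of the sites with colors $1,\dots,D+1$. Put
$A=D(D+1)+1$, $B=2DA$ and $M=2BW$. Define $\Phi_{i'}=0$ and
\begin{align*}
\Phi_i\bydef{}&B\Bigl(\psi_i(\xi_i)+\sum_j\bigl(\psi_{ij}(\xi_i,a_{ji})
 -\tfrac12\psi_{ij}(a_{ij},a_{ji})\bigr)\Bigr)\\
&+\sum_j[a_{ij}\neq\xi_i]\bigl(A+M[L_{ij}=j]\bigr)\\
&+\chi(i)\,[i\text{ is unsatisfied}]\sum_j[L_{ij}=j].
\end{align*}
This is an integer that depends only on the registers seen by $i$. We have
$|\Phi_i|\leq C$ for a positive integer $C=O(W)$ independent of $\Psi$. The
third line is between $0$ and $A-1$. In $\Phi=\sum_i\Phi_i$, the first
lines contribute, for the pair $\{i,j\}$, $B$ times
\begin{equation}\label{eq:edge}
\psi_{ij}(\xi_i,a_{ji})+\psi_{ij}(a_{ij},\xi_j)-\psi_{ij}(a_{ij},a_{ji}).
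\end{equation}

\emph{Step 2: local minima of $\Phi$.}
Suppose that no change of one register decreases $\Phi$. If
$a_{ij}\neq\xi_i$ and $L_{ij}=j$, setting $a_{ij}=\xi_i$ saves $A+M$. It
costs at most $2BW=M$ through~(\ref{eq:edge}), and at most $A-1$ in the
third line of $\Phi_j$. This case is thus excluded. If $a_{ij}\neq\xi_i$
and $L_{ij}=i$, the first case with $i$ and $j$ exchanged gives
$a_{ji}=\xi_j$. Then~(\ref{eq:edge}) does not depend on $a_{ij}$, and
setting $a_{ij}=\xi_i$ saves $A$ and costs at most $A-1$. Hence all the
announcements are true.

Suppose that some site is unsatisfied, and take such a site $i$ with the
largest color. If $L_{ij}=j$, setting $L_{ij}=i$ saves $\chi(i)$ and costs
$\chi(j)[j\text{ is unsatisfied}]<\chi(i)$. So $i$ holds all its locks.
Replacing $\xi_i$ by a better state then saves at least $B$ in the first
line of $\Phi_i$, costs at most $DA<B$ in the second, and changes nothing
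else. Therefore no site is unsatisfied. As the announcements are true, no
change of one state decreases $\Psi$.

\emph{Step 3: registers as mobiles.}
We use the syndrome map of a Hamming code. For each register, fix a
surjection from $\mathbb F_2^q$ onto its set of values, with $q\geq1$
bounded. Represent the register by $2^q-1$ bits indexed by the nonzero
vectors of $\mathbb F_2^q$. Its value is the image of the sum of the
indices of the bits equal to $1$. Every change of value can then be
obtained by flipping one bit.

Represent each bit by a \emph{triple} of mobiles, whose two choices are the
two cells that see the register, taken in a fixed order. The bit is $1$ if
at least two of these mobiles are in the first cell. Both cells can read
the bit from their own load. This defines the topology, and makes the cost
of every cell a function of its load. A triple is \emph{split} if it meets
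both cells. The bit of a split triple can be flipped by one move that keeps
it split.

\emph{Step 4: tables.}
Let $i$ now be any cell, and $\tau_i$ the number of triples in its range.
Put $\Gamma=(2\Delta_0+1)C$. For a nonempty load $\ell$, let
\[
\gamma_i(\ell)\bydef\frac{\Phi_i(\ell)+2C|\ell|}{\Gamma}\in[0,1].
\]
This does not decrease when a mobile is added. For $n\in\ell$, let
$\kappa_n\in\{1,2,3\}$ be the number of mobiles of $\ell$ in the triple of
$n$, and define
\[
u^i_n(\ell)\bydef1-\frac{\kappa_n}{4}
 -\frac{\gamma_i(\ell)}{4\tau_i\kappa_n}.
\]
These numbers are in $[0,1]$ and are multiples of $1/Q$ for
$Q=24\,\Gamma\,\Delta_0!$. When a mobile of another triple joins, the last
fraction does not decrease. When a mobile of the same triple joins,
$\kappa_n/4$ increases by $1/4$ and the last fraction decreases by at most
$1/4$. So the table is monotone.

Suppose that $\tau'$ triples meet $\ell$, and let $\kappa$ denote the
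number of mobiles of $\ell$ in a triple. Summing over $n$ gives
\[
w_i(\ell)=|\ell|-\frac14\sum_{\text{triples}}\kappa^2
 -\frac{\tau'}{4\tau_i}\gamma_i(\ell),
\]
where the last term is $0$ for the empty load. The terms $|\ell|$ add up to
a constant over all cells. If a triple is not split, moving one of its
mobiles changes its sum of squares from $9$ to $5$. This adds $1$ to $F$,
while the last terms of the two cells remove at most $1/2$. Hence all the
triples are split at a Nash equilibrium.

On the allocations in which all triples are split, $F$ is a constant minus
$\Phi/(4\Gamma)$. Every change of a register is realized by one move within
this set. So, at a Nash equilibrium, no change of one register decreases
$\Phi$, and Step~2 applies.
\end{proof}

\section{The Number of Handovers}

We can now prove the lower bound (Section~\ref{sec:lower}). We then show
that it is tight up to polylogarithmic factors (Section~\ref{sec:upper}).

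\subsection{A lower bound for all protocols}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
There are absolute constants $\Delta_0$, $\mu_0$ and $c_0>0$ with the
following property. Let $N$ be an integer and $\eta\geq0$. Suppose that
$\mu=\min\{N,\eta^{-1/2}\}$ is at least $\mu_0$, where $\mu=N$ if $\eta=0$.
There is a topology with $N$ mobiles, two choices per mobile and degree at
most $\Delta_0$, on which every protocol that reaches an $\eta$-equilibrium
in $T$ slots has cost at least
\[
\frac{c_0\,\mu}{\log^7\mu\;\log(\mu T)}.
\]
This remains true if one only considers monotone tables whose entries are
multiples of $1/Q$, for a known integer $Q\leq\mu^2$.
\end{theorem}

\begin{proof}
\emph{The network.}
Apply Proposition~\ref{prop:cells} to the function $\Psi$ of
Section~\ref{sec:weights}, with $W=O(K^2k^6)$ given by~(\ref{eq:W}). For an
absolute constant $C_1\geq1$, we obtain a topology with
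$N_k\leq C_1Kk^4$ mobiles, and $Q\leq C_1K^2k^6$. Choose the largest $k$
such that $C_1Kk^4\leq\mu$. If $\mu_0$ is large, so is $k$, and
\[
N_k\leq\mu,\qquad Q<\mu^2,\qquad k\leq\log\mu,\qquad
K=\Omega(\mu/\log^4\mu).
\]
In particular $\eta<1/Q$, so every $\eta$-equilibrium is a Nash
equilibrium.

Take $J=\lfloor N/N_k\rfloor\geq N/(2N_k)$ disjoint copies of this network,
all built from the same shares. Give each remaining mobile two cells of its
own, with throughput $0$. In each copy, the cells $i$ and $i'$ have the
level of site $i$. The levels of the two cells of a mobile differ by at
most $1$. Alice knows all the tables of levels $1,\dots,K+1$, and Bob knows
all those of levels $0,\dots,K$.

\emph{A random cut.}
Consider a protocol of cost $\mathcal H$. With public coins, independent of
the random string of the protocol, Alice and Bob choose uniformly one copy
and one level $r\in\{1,\dots,K\}$. A \emph{border} mobile is a mobile of
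this copy that has a cell of level $r$. Each mobile is a border mobile for
at most two of the $JK$ choices. For all shares, the expected number of
handovers of border mobiles is therefore at most
\begin{equation}\label{eq:border}
\frac{2\mathcal HN}{JK}\leq\frac{4\mathcal HN_k}{K}=O(\mathcal Hk^4).
\end{equation}

\emph{The simulation.}
The two parties simulate the protocol on the chosen copy, taking its random
string from the public coins. The rest of the network has no influence on
this copy. Alice simulates the stations of level at least $r$, and the
mobiles that have a cell of level greater than $r$. Bob simulates the
stations of level at most $r$, and the other mobiles. Each party thus
simulates both stations of each of its mobiles. The only information that
it lacks is the sequence of choices of the border mobiles of the other
party.

The choices in slot $1$ depend only on the random string. Suppose that both
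parties know the choices of all the border mobiles up to slot $t$. Each one
continues its simulation as if the border mobiles of the other did not
move. It announces the first slot in $\{t+1,\dots,T\}$ in which one of its
own border mobiles would move, or says with one bit that there is none.

If neither announces a slot, both simulations are exact until slot $T$, by
induction on the slots. Otherwise, let $t'$ be the smallest slot announced.
The choices in a slot depend only on earlier slots. By the same induction,
no border mobile moves in the slots $t+1,\dots,t'-1$, and each party has
computed correctly the choices of its own mobiles in slot $t'$. Each one
sends the list of its border mobiles that move in that slot, and they start
again from $t'$.

Every such round contains at least one true handover of a border mobile.
The simulation thus uses $O(\log(\mu T))$ bits for each of these handovers,
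and $O(1)$ bits at the end.

\emph{The answer.}
With probability at least $2/3$, the final allocation is a Nash
equilibrium. Bob then knows the states of the sites of level $0$. By
Propositions~\ref{prop:cells} and~\ref{prop:psi}, he reads an end $x^a$
from them, and sends it with $m=O(k^2)$ bits. From~(\ref{eq:border}) and
Proposition~\ref{prop:comm},
\[
O\bigl(\mathcal Hk^4\log(\mu T)+k^2\bigr)\geq\Omega(Kk).
\]
For large $k$ this gives $\mathcal H=\Omega\bigl(K/(k^3\log(\mu T))\bigr)$,
which implies the stated bound.
\end{proof}

\begin{remark}\label{rem:messages}
Suppose that a station may also receive messages of $O(\log\mu)$ bits from
the mobiles in its range, or from the stations with which it shares a
mobile. If each message is counted as a handover, the theorem still holds:
in the proof, a message to a station of level $r$ is announced like the
move of a border mobile. For $\eta=0$ and $T$ polynomial in $N$, the total
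number of handovers and messages is thus $\Omega(N^2/\log^8N)$.
\end{remark}

\begin{remark}
In the $\alpha$-fair game of~\cite{CTG}, a throughput $u$ is replaced by
$G_\alpha(u)=u^{1-\alpha}/(1-\alpha)$, or by $\ln u$ if $\alpha=1$. Define
new throughputs $\hat u\in[1,2]$ by
$G_\alpha(\hat u)=G_\alpha(1)+(G_\alpha(2)-G_\alpha(1))u$. They are
monotone, and their $\alpha$-fair potential is an increasing affine
function of $F$. Hence the lower bound holds for every fixed $\alpha\geq0$,
for these throughputs and with constants that depend on $\alpha$.
\end{remark}

\subsection{A matching protocol}
\label{sec:upper}

The protocol first optimizes exactly inside clusters of moderate radius.
Little potential then remains to be gained, so that few improvements can
follow.

\begin{theorem}\label{thm:upper}
For every $\Delta$ there is a constant $C_\Delta$ with the following
property. For every topology with $N\geq2$ mobiles and degree at most
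$\Delta$, and every $\eta\in(0,1]$, a deterministic protocol in the sense
of Definition~\ref{def:protocol} reaches an $\eta$-equilibrium in at most
$(N/\eta)^{C_\Delta}$ slots, with cost at most
\[
C_\Delta\min\Bigl\{N,\sqrt{(\log N)/\eta}\Bigr\}.
\]
\end{theorem}

\begin{proof}
Constants may depend on $\Delta$. Call two cells adjacent if they share a
mobile. There are at most $\Delta N$ cells. Fix a default cell for each
mobile.

\emph{Transmissions.}
A station $i$ can send a symbol $y\in\{1,\dots,Y\}$ to an adjacent station
$j$ as follows. A designated common mobile connects to $i$ and is told $y$.
It stays in $i$ during the next $Y$ slots, except for the $y$-th one, which
it spends in $j$. It then returns to its default cell. This takes $O(Y)$
slots and at most four handovers. Transmissions are made one at a time, on
a schedule computed in advance from the topology.

\emph{Clusters.}
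Let $0<\beta\leq1$. We use the ball growing method of
Awerbuch~\cite{Awerbuch}. In the graph of the cells not yet clustered,
choose a center, and let $\mathcal B_\rho$ be its ball of radius $\rho$.
Take the least $\rho\geq0$ such that
$|\mathcal B_{\rho+1}|\leq(1+\beta)|\mathcal B_\rho|$. Make
$\mathcal B_\rho$ a cluster, and repeat. Since $(1+\beta)^\rho\leq\Delta N$,
all the radii are $O((\log N)/\beta)$.

A mobile is \emph{crossing} if its cells are not all in one cluster. When
the first of its cells is clustered, another one lies in
$\mathcal B_{\rho+1}\setminus\mathcal B_\rho$. Hence there are at most
$\Delta^2\beta N$ crossing mobiles.

\emph{First phase.}
Every station rounds the values of $w_i$ down to multiples of
$\delta=\beta$. The rounded function is one symbol among at most
$(\Delta/\delta+1)^{2^\Delta}$. It is forwarded to the center of the
cluster along a shortest path. The center maximizes the sum of the rounded
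functions of its cluster, with the crossing mobiles fixed in their default
cells. It sends the choice of each other mobile to the default station of
that mobile, which passes it on. After all the transmissions, the mobiles
adopt their choices. This phase makes $O(N(\log N)/\beta)$ handovers.

The resulting allocation $s$ maximizes the rounded potential among the
allocations in which the crossing mobiles use their default cells. One move
changes $F$ by at most $2\Delta$, and rounding changes it by at most
$\Delta N\delta$. Therefore $F(s)\geq\max F-O(\beta N)$.

\emph{Second phase.}
In every slot, a station $i$ with load $\ell$ sends
$w_i(\ell\cup\{n\})-w_i(\ell\setminus\{n\})$ to each mobile $n$ in its
range. The mobiles take turns cyclically, one per slot. On its turn, a
mobile moves if it can gain more than $\eta$. There are $O(\beta N/\eta)$
moves. After $N$ consecutive turns without a move, the allocation is an
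$\eta$-equilibrium and no longer changes. So $O(N^2/\eta)$ slots are
enough.

\emph{Choice of the parameters.}
The cost is $O((\log N)/\beta+\beta/\eta)$. If $\eta\log N\leq1$, take
$\beta=\sqrt{\eta\log N}$, which gives $O(\sqrt{(\log N)/\eta})$.
Otherwise, run the second phase alone, at cost
$1/\eta\leq\sqrt{(\log N)/\eta}$.

To obtain cost $O(N)$, run the first phase alone, with the connected
components as clusters and $\delta=\eta/2$. The result maximizes the
rounded potential. A move affects two cells, so it increases $F$ by at most
$2\delta=\eta$. In all cases $\delta\geq\eta/2$, and the number of slots is
polynomial in $N/\eta$.
\end{proof}

For fixed $\Delta\geq\Delta_0$ and $T=(N/\eta)^{C_\Delta}$, the two
theorems show that the optimal worst-case cost is $\min\{N,\eta^{-1/2}\}$,
up to a factor polylogarithmic in $N/\eta$.

\begin{remark}\label{rem:exact}
Suppose that the throughputs are multiples of $1/Q$ for a known $Q\leq N^2$.
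The first phase, run on the connected components with $\delta=1/Q$, finds a
global maximum of $F$ at cost $O(N)$ in polynomially many slots. In this
phase a station only addresses the mobiles connected to it, as
in~\cite{CTG}. By Theorem~\ref{thm:lower} with $\eta=0$, asking only for a
Nash equilibrium saves at most a factor $O(\log^8N)$ in the worst case.
\end{remark}

\begin{remark}
The lower bound must depend on $T$. With exponentially many slots, a
station can send all the rounded functions of its subtree, in a spanning
tree, as a single symbol. The choices can be sent back in the same way. For
every $\eta>0$, this reaches an $\eta$-equilibrium with $O(1)$ handovers
per mobile.
\end{remark}

\section{Conclusion and Future Works}

We have determined, up to polylogarithmic factors, the worst-case number of
handovers needed to reach an $\eta$-equilibrium in polynomially many slots,
in allocation games of bounded degree. It is $\min\{N,\eta^{-1/2}\}$ per
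mobile. A guarantee of a few tens of handovers therefore has to rely on a
coarse accuracy, or on special properties of the throughputs or of the
topology. Monotonicity of the throughputs is not enough.

Three questions remain open. Our constant $\Delta_0$ is large, and we do
not know the smallest degree for which the bound holds. The second phase of
our protocol addresses mobiles that are not connected to the station, and
we do not know whether $\eta^{-1/2}$ can be achieved without this. Finally,
the worst-case cost for the WiFi and WiMAX throughput formulas used
in~\cite{CTG} is still to be determined.

\end{document}
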